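\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{clm}{Claim}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Fb}{\bar F}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Cost and Capacity of Partial Replication with\\
Log-Concave or Log-Convex Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sending each job to $r$ out of $n$ first-come first-served queues, and
canceling the other copies when one finishes, changes the server time that
a job consumes. For i.i.d.\ service times $X$ with finite mean and a
log-concave or log-convex tail, Joshi, Soljanin and Wornell showed that the
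expected cost lies between $\E{X}$ and $r\E{X_{1:r}}$, where $X_{k:r}$ is the
$k$th smallest of $r$ samples. These bounds can differ by an arbitrarily
large factor. We first replace $\E{X}$ by the best possible bound that holds
for all forking policies. We then study forking to $r$ uniformly random
servers. For log-concave tails, we give an explicit $\lambda^*$ such that
the service capacity of this policy lies between $\lambda^*/2$ and
$6\lambda^*$, for all $n$ and $r$. For log-convex tails and $r\ge2$, we show
that its expected cost is at most $e\,r\,\E{X_{2:r}-X_{1:r}}$ at every load,
and that $e$ cannot be replaced by a constant below $1$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A cloud scheduler can protect a job against a slow server by queueing copies
of it at several machines and keeping the first result. The time spent on
the losing copies is then unavailable to other jobs. Before choosing a
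number of copies, one therefore needs to know how much server time a job
will consume, and what arrival rate the system can sustain.

Both questions are easy if all copies of a job start together, as they do
when the servers are divided into fixed groups. When the servers are drawn
at random for each job, the copies start at different times. These times
determine the cost of the job, which in turn determines the start times of
later jobs. Bounds that allow arbitrary start times ignore this feedback.
Our aim is to exploit it.

\begin{table*}[t]
\footnotesize
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Bounds for forking to $r$ out of $n$ servers. Here
$m_j=\E{X_{1:j}}$, $\lambda_0=(n-r)/m_1+1/m_r$, and $\lambda^*$ is given by
\eqref{eq:star}. In the last row the service distribution is fixed.}
\label{tbl}
\begin{tabular}{|p{3.6cm}|p{6.4cm}|p{5.6cm}|}
\hline
 & \textbf{Log-concave service time} & \textbf{Log-convex service time}\\
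\hline
\textbf{Earlier bounds} \cite{jsw} & $m_1\le\E{C}\le rm_r$ &
$rm_r\le\E{C}\le m_1$\\
\hline
\textbf{Any policy} & $\E{C}\ge n/\lambda_0$, best possible &
$\E{C}\le n/\lambda_0$, best possible\\
\hline
\textbf{Uniform random} & $\E{C}\ge n/(6\lambda^*)$ and
$\lambda^*/2\le\lmax\le6\lambda^*$ &
$\E{C}\le e\,r\,\E{X_{2:r}-X_{1:r}}$ for $r\ge2$\\
\hline
\textbf{Uniform random}, $r\to\infty$ &
$\lmax\sim n\ln r/(r\Delta)$ if $r=o(n)$ and
$\Delta=\operatorname{ess\,inf}X>0$ & $\E{C}\to\lim_k km_k$\\
\hline
\end{tabular}
\end{table*}

\subsection{Previous Work}

\textit{\textbf{The Cost of Redundancy}}:
Our starting point is Theorem~3 of Joshi, Soljanin and Wornell \cite{jsw},
proved in \cite{jswlong}. It states that, whatever the start times of its
$r$ tasks, the expected cost of a job satisfies
\begin{equation}
\E{X}\le\E{C}\le r\E{X_{1:r}} \label{eq:old}
\end{equation}
if the tail of $X$ is log-concave, with both inequalities reversed if it is
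log-convex. Raaijmakers and Borst \cite{rb} extended the first inequality to
new-better-than-used distributions and heterogeneous servers. They also
obtained a strict loss of capacity from the fact that the oldest job is in
service at all of its servers. Earlier results on the optimality of full
replication or no replication appear in \cite{kr,krw}.

\textit{\textbf{Exponential Service Time}}:
Uniform random forking is also called redundancy-$d$. With i.i.d.\
exponential tasks its capacity is $n/\E{X}$ for every $r$ \cite{gardner}.
When all tasks of a job have the same exponential size, which is a different
model from ours, the capacity is characterized through a saturated system in
\cite{anton}.

\textit{\textbf{General Service Time}}:
The capacity for non-exponential i.i.d.\ tasks is listed as an open problem
in \cite{survey}. Stolyar \cite{stolyar} gave an implicit characterization
of it and studied the many-server limit. Raaijmakers, Borst and Boxma
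\cite{rbb} proved the lower bound $1/\E{X_{1:r}}$, and showed that for fixed
$n$ it is asymptotically tight for scaled Bernoulli service times. Mendelson
\cite{mendelson} derived a lower bound, in discrete time, by maximizing the
expected cost over workload states. For log-concave tails this method gives
$n/(r\E{X_{1:r}})$, as does \eqref{eq:old}. We know of no earlier result
that determines the capacity within a constant factor over the log-concave
class.

\subsection{Our Contributions}

We sharpen \eqref{eq:old} in three ways, summarized in Table~\ref{tbl}. All
results assume i.i.d.\ service times with finite mean.

Theorem~\ref{thm:any} replaces $\E{X}$ by the best possible bound over all
policies, for both log-concave and log-convex tails. In the log-concave case
it also gives the exact supremum of the capacities attainable with $r$ tasks
per job.

Theorem~\ref{thm:concave}, our main result, determines the capacity of
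uniform random forking within absolute constants, for every $n$, $r$ and
log-concave tail. The capacity bounds implied by \eqref{eq:old} can be a
factor $r$ apart, and neither has the right order in general. For example,
for a fixed exponential distribution shifted by $\Delta>0$ and
$1\ll r\ll n$, they have orders $n/r$ and $n$, while the capacity is
asymptotic to $n\ln r/(r\Delta)$.

Theorem~\ref{thm:convex} treats uniform random forking with log-convex tails
and $r\ge2$. It bounds the cost in terms of the two smallest of $r$ service
times, uniformly in $n$ and in the load. This can improve on $\E{X}$ by an
arbitrarily large factor.

\section{Problem Formulation}

\subsection{Partial Fork-Join Model}

\begin{defn}[$(n,r,1)$ system \cite{jsw}]
There are $n$ identical first-come first-served servers, initially empty.
Job $t=1,2,\dots$ places one task at each server in a set $A_t$ of size $r$.
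It departs, together with all its tasks, as soon as one task finishes.
\end{defn}

A \emph{policy} may choose $A_t$ using any information except the service
times of jobs $t,t+1,\dots$. It is \emph{symmetric} if all servers receive
tasks at the same expected rate. Under the \emph{uniform random} policy, the
$A_t$ are independent uniformly distributed $r$-subsets.

\subsection{Arrival and Service Distributions}

The arrival times $0\le a_1\le a_2\le\cdots$ are arbitrary, but independent
of the service times and of the randomness of the policy. We condition on
them. The system is \emph{saturated} if $a_t=0$ for all $t$.

The service times $X_{t,i}$ are i.i.d.\ copies of $X>0$, with
$\E{X}<\infty$. Let $\Fb(x)=1-F(x)=\Pr(X>x)$ for $x\in\mathbb R$. We call
$X$ log-concave (log-convex) if $\ln\Fb$ is concave (convex) on
$[0,\infty)$, allowing the value $-\infty$ in the concave case. We write
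$X_{k:j}$ for the $k$th smallest of $j$ copies of $X$, and
\begin{gather*}
m_j=\E{X_{1:j}},\qquad H_j=\sum_{k=1}^j\frac1k,\\
p=\frac rn,\qquad q=1-p,\qquad \kappa=\ln\frac1q .
\end{gather*}
The symbols $\vee$ and $\wedge$ denote maximum and minimum.

\subsection{Cost and Capacity Metrics}

Suppose that server $i$ becomes available to a job at time $w_i$. If the job
uses the set $A$, it departs at time $D$ and changes $w$ to $w'$, where
\begin{equation}
D=\min_{i\in A}(w_i+X_i),\qquad
w_i'=\begin{cases}w_i\vee D,&i\in A,\\ w_i,&i\notin A.\end{cases}
\label{eq:update}
\end{equation}
Starting from $V^0=0$, job $t$ sees the vector $W^t=V^{t-1}\vee a_t$ and
leaves the vector $V^t=(W^t)'$. The map \eqref{eq:update} is monotone and
commutes with adding a constant to all coordinates. Hence it does not
increase distances in the maximum norm.

\begin{defn}[Computing Cost]
The cost of job $t$ is the server time $C_t=\sum_i(V_i^t-W_i^t)$ spent on
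it. For a horizon of $N$ jobs we write $\E{C}=N^{-1}\sum_{t\le N}\E{C_t}$.
\end{defn}

Our bounds on $\E{C}$ hold for every $N$ and all arrival times. In
particular, they hold in steady state at every stable load.

\begin{defn}[Service Capacity]
Let $M_N=\max_iV_i^N$ in the saturated system. The capacity is
$\lmax=\liminf_N N/\E{M_N}$.
\end{defn}

If the $A_t$ are i.i.d., the limit exists by subadditivity, and it is the
stability threshold for Poisson arrivals of rate $\lambda$. This is the
saturation rule of \cite{bf}. Indeed, if $\lambda<\lmax$, choose $L$ with
$\E{M_L}<L/\lambda$. Serving complete batches of $L$ jobs one batch at a
time only delays departures, and gives a stable $GI/GI/1$ queue. If
$\lambda>\lmax$, the backlog at time $a_N$ is at least $M_N-a_N$, which
grows linearly.

\section{Preliminary Concepts}

\subsection{Cost of a Single Job}

Consider a job with $j$ tasks and fixed start times $t_1\le\dots\le t_j$.
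Let $J(x)=\#\{i:t_i\le x\}$, so that its cost is
$\int J(x)\ind{x<D}\,dx$. The first lemma is from \cite{jsw,jswlong}. We
include its short proof.

\begin{lem}\label{lem:old}
If $X$ is log-concave, the expected cost is at most $jm_j$, and $jm_j$ is
non-decreasing in $j$. If $X$ is log-convex, the expected cost is at least
$jm_j$, and $jm_j$ is non-increasing.
\end{lem}

\begin{proof}
For $x\ge t_1$ put $y_i=(x-t_i)^+$ and $c=\sum_iy_i$. The cost exceeds $c$
with probability $\prod_i\Fb(y_i)$. Jensen's inequality compares this with
$\Fb(c/j)^j=\Pr(jX_{1:j}>c)$. Integrate over $c$. For monotonicity, take
$t_1=\dots=t_{j-1}=0$ and $t_j=\infty$.
\end{proof}

The next lemma refines the comparison with $\E{X}$ in \eqref{eq:old}. We use
the convention $1/m_0=0$.

\begin{lem}\label{lem:harm}
If $X$ is log-concave, then
\begin{equation}
\Ex\int\frac{\ind{x<D}}{m_{J(x)}}\,dx\ \ge\ 1. \label{eq:harm}
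\end{equation}
The inequality is reversed if $X$ is log-convex.
\end{lem}

\begin{proof}
Equality holds for $j=1$. For $j\ge2$, let
$P(s)=\prod_{i<j}\Fb(t_j-t_i+s)$. Adding the $j$th task changes the left
side of \eqref{eq:harm} by
\[
\frac1{m_j}\int_0^\infty P(s)\Fb(s)\,ds
-\frac1{m_{j-1}}\int_0^\infty P(s)\,ds .
\]
This is $m_{j-1}/m_j$ times the covariance of $P/\Fb^{j-1}$ and $\Fb$ under
the probability density $\Fb^{j-1}/m_{j-1}$ on $(0,\infty)$. If $X$ is
log-concave, both functions are non-increasing where $\Fb>0$, so the
covariance is nonnegative. If $X$ is log-convex, $P/\Fb^{j-1}$ is
non-decreasing, so it is nonpositive. The lemma follows by induction.
\end{proof}

\subsection{Using Potentials to Bound Cost and Capacity}

In this subsection the policy is uniform random. Here $X$ may also have an
atom at zero, provided $\E{X}>0$.

\begin{defn}[Potential]
A potential is a symmetric, coordinatewise non-decreasing function
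$h:\mathbb R^n\to\mathbb R$ with $h(w+c\mathbf 1)=h(w)+c$. Its drift is
$\delta_h(w)=\E{h(w')}-h(w)$.
\end{defn}

The average $\bar w$ of the coordinates is a potential, and $n$ times its
drift is the expected cost in state $w$. Bounding this drift over all states
gives \eqref{eq:old}. The next lemma allows us to use other potentials.

\begin{lem}\label{lem:pot}
Let $h$ be a potential.
\begin{enumerate}
\item[(a)] $\inf_w\delta_h(w)\le1/\lmax\le\sup_w\delta_h(w)$. In the
saturated system, $\E{C}\to n/\lmax$ as $N\to\infty$.
\item[(b)] For any arrival times, $\E{C}\ge n\inf_w\delta_h(w)$ if $h$ is
concave, and $\E{C}\le n\sup_w\delta_h(w)$ if $h$ is convex.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Consider the saturated system. Job $t$ moves each coordinate by at most
$\xi_t=\max_iX_{t,i}$, and later jobs do not increase distances. So the
$t$th increment of the Doob martingale of $V_i^N$ is at most
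$\xi_t+\E{\xi_t}$ in absolute value. These increments are uniformly
integrable in $t$ and $N$. Truncating them at a large constant, recentering,
and using orthogonality of the bounded parts gives
$\Ex|V_i^N-\E{V_i^N}|=o(N)$.

By symmetry $\E{V_i^N}$ does not depend on $i$. Thus $\E{\min_iV_i^N}$ and
$\E{\max_iV_i^N}$ are both $N/\lmax+o(N)$. Since
$\min_iw_i\le h(w)-h(0)\le\max_iw_i$, the average of $\E{\delta_h(W^t)}$
over $t\le N$ tends to $1/\lmax$. This proves the bounds, and $h(w)=\bar w$
gives the limit of $\E{C}$.

(b) Let $h$ be concave and put $\varphi(w)=\bar w-h(w)$. This function is
symmetric, convex and unchanged by adding constants, so it is minimized at
$0$. Both $w\vee a$ and $w-(w\vee a)$ are ordered in the same way as $w$.
After centering, the sum of the $k$ largest entries of $w$ is therefore the
sum of the corresponding quantities for these two vectors, and each of those
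is nonnegative. So centered $w$ majorizes centered $w\vee a$, and
$\varphi(w\vee a)\le\varphi(w)$. It follows that
\[
0\le\varphi(V^N)-\varphi(0)\le
\sum_{t\le N}\big(\varphi(V^t)-\varphi(W^t)\big).
\]
The $t$th summand has expectation $\E{C_t}/n-\E{\delta_h(W^t)}$. For convex
$h$, use $\varphi(w)=h(w)-\bar w$ instead.
\end{proof}

For a state $w$ and a set $A$, write
\[
K(x)=\#\{i:w_i\le x\},\qquad J(x)=\#\{i\in A:w_i\le x\}.
\]
The update \eqref{eq:update} changes $K(x)$ to
\begin{equation}
K'(x)=K(x)-J(x)\ind{x<D}. \label{eq:K}
\end{equation}
Let $\Phi$ be non-decreasing on $\{0,\dots,n\}$, with $\Phi(0)=0<\Phi(n)$.
Giving the $k$th smallest coordinate of $w$ the weight
$(\Phi(k)-\Phi(k-1))/\Phi(n)$ defines a potential $h$. That coordinate is at
most $x$ exactly when $K(x)\ge k$. So by \eqref{eq:K}, omitting the argument
$x$,
\begin{equation}
\Phi(n)\delta_h(w)=
\Ex\!\int\!\big(\Phi(K)-\Phi(K-J)\big)\ind{x<D}\,dx. \label{eq:rank}
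\end{equation}

\section{$(n,r,1)$ System with an Arbitrary Policy}

Let
\[
\lambda_0=\frac{n-r}{m_1}+\frac1{m_r}.
\]
This is the throughput of $n-r$ servers working alone and one group of $r$
servers working in step. By Lemma~\ref{lem:old}, $n/\lambda_0\ge\E{X}$ for
log-concave $X$, and $n/\lambda_0\le\E{X}$ for log-convex $X$. Equality
holds only if $rm_r=m_1$, that is, only if the two sides of \eqref{eq:old}
already agree.

\begin{thm}\label{thm:any}
For every policy,
\begin{align*}
n/\lambda_0\le\E{C}&\le rm_r &&\text{if $X$ is log-concave},\\
rm_r\le\E{C}&\le n/\lambda_0 &&\text{if $X$ is log-convex}.
\end{align*}
For every $n$, $r$ and $X$, there are symmetric policies whose long-run cost
in the saturated system is arbitrarily close to $n/\lambda_0$, and whose
capacity is arbitrarily close to $\lambda_0$.
\end{thm}

The proof combines Lemma~\ref{lem:harm} with the oldest-job argument of
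\cite{rb}. That argument alone gives the bound for deterministic $X$.

\begin{proof}
The bounds $rm_r$ come from Lemma~\ref{lem:old}. Let $R_t$ be the time
during which all $r$ tasks of job $t$ are in service. Whenever one of the
first $N$ jobs is present, the oldest such job has all its tasks in service.
Hence $\sum_{t\le N}C_t\le n\sum_{t\le N}R_t$.

Let $X$ be log-concave. Apply Lemma~\ref{lem:harm} given $W^t$ and $A_t$,
and use $1/m_j\le j/m_1$ for $j<r$. This gives
\[
1\le\frac{\E{C_t}}{m_1}-\Big(\frac r{m_1}-\frac1{m_r}\Big)\E{R_t}.
\]
The factor in parentheses is nonnegative, so averaging over $t$ yields
\[
1\le\E{C}\Big(\frac1{m_1}-\frac r{nm_1}+\frac1{nm_r}\Big)
=\frac{\lambda_0\E{C}}n .
\]
For log-convex $X$, the first display is reversed and the factor is
nonpositive. So the second display is reversed too.

For sharpness we may assume $1<r<n$, since otherwise uniform random forking
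attains both values. Send each job to servers $2,\dots,r$ and to one
\emph{primary} server. The primary is server $1$ with probability $\pi$, and
is otherwise uniform on $\{r+1,\dots,n\}$. Choose
$1>\pi>\pi_0=1/(\lambda_0m_r)$, so that
\[
\pi m_r>1/\lambda_0>(1-\pi)m_1/(n-r).
\]
In the saturated system, $V_2^t=\dots=V_r^t=M_t$. A job with primary $1$
increases $V_1$ by at least the minimum of its $r$ service times. For $i>r$,
$V_i^t$ is at most the total size of the tasks sent to server $i$ so far. By
the strong law, this total is eventually smaller than $V_1^{t-1}$. From then
on, each job with primary $i>r$ is served by its primary alone, and leaves
$V_2$ unchanged. Since $V_1^t\to\infty$, eventually $V_1=V_2$, and they
remain equal. Every later job with primary $1$ starts all its tasks together.

The costs and the increments of $M_t$ are at most $\sum_iX_{t,i}$, so they
are uniformly integrable. Therefore
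\[
\E{C}\to\pi rm_r+(1-\pi)m_1,\qquad \lmax=1/(\pi m_r).
\]
These tend to $n/\lambda_0$ and $\lambda_0$ as $\pi\downarrow\pi_0$. A
uniformly random relabeling of the servers at time zero makes the policy
symmetric.
\end{proof}

Since $\sum_{t\le N}C_t\le nM_N$ in the saturated system, we obtain the
following.

\begin{coro}[Best capacity with $r$ tasks]
If $X$ is log-concave, the supremum of $\lmax$ over all policies equals
$\lambda_0$.
\end{coro}

\section{Uniform Random Forking with Log-Concave Service}

\subsection{Cost-Capacity Analysis}

Define
\begin{equation}
\lambda^*=\max_{1\le j\le r}\ \frac1{\E{X_{1:j}}}
\left(\frac nr+\frac{H_r-H_j}{\ln\frac n{n-r}}\right), \label{eq:star}
\end{equation}
where $1/\kappa$ is read as $0$ if $r=n$. The term $j=r$ is the capacity of
forking to fixed groups of size $r$, when $r$ divides $n$. The other terms
reflect that, with random forking, a job may be served by a much smaller
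group of servers.

\begin{thm}\label{thm:concave}
For the uniform random policy, all $1\le r\le n$ and every log-concave $X$,
\begin{equation}
\max\Big\{\frac12,\frac p\kappa\Big\}\,\lambda^*\le\lmax\le6\lambda^* .
\label{eq:main}
\end{equation}
Moreover, $\E{C}\ge n/(6\lambda^*)$ for all arrival times.
\end{thm}

By Lemma~\ref{lem:pot}(a), the long-run cost of the saturated system is
within a factor $12$ of this lower bound. The factor $p/\kappa$ tends to $1$
as $r/n\to0$. If $r=n$, all tasks start together and
$\lmax=1/m_n=\lambda^*$. For $r<n$ we use two lemmas, each based on a
different potential.

\begin{lem}\label{lem:lower}
If $X$ is log-concave and $1\le j\le r<n$, then
\[
\lmax\ge\frac1{m_j}\max\Big\{1,\frac{1+H_r-H_j}\kappa\Big\}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the potential.} Let $U_0,U_1,\dots$ be independent uniform
$r$-subsets, and put $B_l=U_l\setminus(U_0\cup\dots\cup U_{l-1})$. For any
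set $S$ of $k$ servers, define
\[
\Phi(k)=\sum_{l\ge0}\E{|S\cap B_l|\wedge j}.
\]
This is at most $k$, and by symmetry it depends only on $k$. Each function
$S\mapsto|S\cap B_l|\wedge j$ is non-decreasing and submodular, so $\Phi$ is
non-decreasing and concave. Conditioning on $U_0$ gives
\begin{equation}
\E{\Phi(k)-\Phi(k-J)}=\E{J\wedge j},\qquad J=|S\cap U_0|. \label{eq:first}
\end{equation}

\emph{Step 2: its drift.} Fix $w$ and $x$, and let $S=\{i:w_i\le x\}$ and
$k=|S|$. On $\{0,\dots,k\}$, the function
\[
g(u)=\Phi(k)-\Phi(k-u)-(u\wedge j)
\]
is convex, with $g(0)=0$. So there is a $u_0$ such that $g(u)\le0$ exactly
when $u\le u_0$. By \eqref{eq:first}, $\E{g(J(x))}=0$.

Let $s(u)$ be the average of $\prod_{i\in T}\Fb(x-w_i)$ over the $u$-subsets
$T$ of $S$. It is non-increasing in $u$, and $\Pr(D>x\mid J(x))=s(J(x))$.
Consequently
\[
\E{g(J)\ind{x<D}}=\E{g(J)\big(s(J)-s(u_0)\big)}\le0 .
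\]
Substituting in \eqref{eq:rank},
\[
\Phi(n)\delta_h(w)\le\Ex\int(J(x)\wedge j)\ind{x<D}\,dx .
\]
The integral is the service given to the $j$ tasks that start first.
Deleting the other tasks can only increase $D$, so by Lemma~\ref{lem:old}
its expectation is at most $jm_j$. Lemma~\ref{lem:pot}(a) gives
$\lmax\ge\Phi(n)/(jm_j)$.

\emph{Step 3: the value of $\Phi(n)$.} The term $l=0$ gives $\Phi(n)\ge j$.
The number of elements of a fixed $u$-set missed by a uniform $r$-set is
hypergeometric. By Hoeffding's comparison of sampling with and without
replacement \cite[Theorem~4]{hoeffding}, a concave function $f$ of this
number has expectation at least $\E{f(\Bin(u,q))}$. The latter is again
concave in $u$, because its second difference is $q^2$ times an average of
second differences of $f$. Removing $U_0,\dots,U_{l-1}$ from $U_l$ one at a
time, we get by induction
\[
\E{|B_l|\wedge j}\ge\E{\Bin(r,q^l)\wedge j}.
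\]
The right side is non-increasing in real $l$, so its sum over $l\ge0$ is at
least its integral. Substitute $z=q^l$ and use
$\int_0^1\Pr(\Bin(r,z)=k)\,dz/z=1/k$ for $1\le k\le r$. This gives
\[
\Phi(n)\ge\frac1\kappa\sum_{k=1}^r\frac{k\wedge j}k
=\frac{j(1+H_r-H_j)}\kappa . \qedhere
\]
\end{proof}

The next proof adapts the exponential first-moment method for branching
random walks \cite{kingman}. We introduce a fractional power $\alpha$ to
keep the bound uniform when $r$ is close to $n$.

\begin{lem}\label{lem:upper}
If $X$ is log-concave and $r<n$, there is a concave potential $h$ with
$\delta_h(w)\ge1/(6\lambda^*)$ for all $w$.
\end{lem}

\begin{proof}
Choose the unit of time so that $\lambda^*=1/p$, and put $\rho=p/\kappa$. We
must show $\delta_h\ge p/6$. By \eqref{eq:star},
\[
m_j\ge x_j:=1+\rho(H_r-H_j),\qquad 1\le j\le r .
\]

\emph{Step 1: a lower bound on $X$.} A variable with log-concave tail and
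mean $m$ exceeds any $x<m$ with probability at least $1/e$
\cite[Ch.~4]{bp}. Applied to $X_{1:j}$, this shows that the convex function
$\Lambda=-\ln\Fb$ is at most $1/j$ on $[0,x_j)$.

Let $\ell$ be the continuous distribution function that interpolates
linearly between the points $(0,0)$ and $(x_j,1/j)$, $j=r,\dots,1$. For
$0<\eta<1$, convexity gives $F(\eta x)\le\Lambda(\eta x)\le\ell(x)$ on
$[0,x_1]$, and $\ell=1$ beyond $x_1$. Hence $F(x)\le\ell(x/\eta)$ for all
$x$, and so $F\le\ell$. We may therefore assume $X_i\ge Y_i$, where the
$Y_i$ are i.i.d.\ with distribution function $\ell$.

The density $\ell'$ equals $1/r$ on $(0,1)$ and $1/(\rho j)$ on
$(x_{j+1},x_j)$. Since $\frac12\le H_k-\ln k\le1$ for all $k$, we have
$\ln(r/j)\le1+H_r-H_{j+1}$. Thus $r\ell'(x)\le\rho^{-1}e^{1+(x-1)/\rho}$ for
$x>1$. For any $\beta>1/\rho$ it follows that
\begin{equation}
\begin{aligned}
r\,\E{e^{-4Y}\ind{Y<1}}&\le\tfrac14,\\
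r\,\E{e^{-\beta Y}\ind{Y\ge1}}&\le\frac{e^{1-\beta}}{\rho\beta-1}.
\end{aligned}\label{eq:lap}
\end{equation}

\emph{Step 2: the potential.} Let $\alpha=1\wedge(2/\kappa)$ and
$\beta=4/\alpha$. Then
\[
\rho\beta=\frac{4(1-e^{-\kappa})}{\kappa\wedge2}\ge2(1-e^{-2})>1.7 .
\]
Define
\[
Z(w)=\int_{\mathbb R}4e^{-4x}\Big(\frac{K(x)}n\Big)^{\alpha}dx,
\qquad h=-\tfrac14\ln Z .
\]
If $w_{(1)}\le\dots\le w_{(n)}$ are the sorted coordinates, then
$Z=\sum_kc_ke^{-4w_{(k)}}$ with $c_k=(k/n)^\alpha-((k-1)/n)^\alpha$. The
$c_k$ are non-increasing, so $Z$ is the maximum of
$\sum_kc_ke^{-4w_{\sigma(k)}}$ over permutations $\sigma$. Hence $\ln Z$ is
convex, and $h$ is a concave potential.

Write $e^{-4w_i}=\int4e^{-4x}\ind{w_i\le x}\,dx$. Apply Minkowski's integral
inequality in $L^{1/\alpha}$, with the uniform measure on the servers.
Together with Jensen's inequality, this gives
\begin{equation}
\frac1n\sum_ie^{-4w_i}\le
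\Big(\frac1n\sum_ie^{-\beta w_i}\Big)^{\alpha}\le Z(w). \label{eq:mink}
\end{equation}

\emph{Step 3: its drift.} Separating the tasks according to whether $Y_i<1$,
\begin{align*}
e^{-4D}\le{}&\sum_{i\in A}e^{-4(w_i+Y_i)}\ind{Y_i<1}\\
&+\Big(\sum_{i\in A}e^{-\beta(w_i+Y_i)}\ind{Y_i\ge1}\Big)^{\alpha}.
\end{align*}
Each server lies in $A$ with probability $r/n$. By Jensen's inequality,
\eqref{eq:lap} and \eqref{eq:mink},
\[
\frac{\E{e^{-4D}}}{Z(w)}
\le\frac14+e^{-4}\Big(\frac e{\rho\beta-1}\Big)^{\alpha}
\le\frac14+\frac{e^{-3}}{0.7}<\frac13 .
\]
By \eqref{eq:K}, $K'\le K-J+r\ind{D\le x}$, and so
\[
(K'/n)^\alpha\le((K-J)/n)^\alpha+p^\alpha\ind{D\le x}.
\]
Since $\E{K-J}=qK$, Jensen's inequality and integration over $x$ give
\[
\E{Z(w')}\le q^\alpha Z(w)+p^\alpha\E{e^{-4D}}
\le\Big(q^\alpha+\frac{p^\alpha}3\Big)Z(w).
\]
If $\alpha=1$, the last factor is $1-2p/3$. If $\alpha<1$, it is at most
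$e^{-2}+1/3<e^{-2/3}$. In both cases it is at most $e^{-2p/3}$. Finally,
\[
\delta_h(w)\ge-\frac14\ln\frac{\E{Z(w')}}{Z(w)}\ge\frac p6 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
The upper bound in \eqref{eq:main} and the cost bound follow from
Lemmas~\ref{lem:pot} and~\ref{lem:upper}. For the lower bound, put
$u=(1+H_r-H_j)/\kappa$ and $v=1/p+(H_r-H_j)/\kappa$. From $p\le\kappa$ we
get $u\ge(p/\kappa)v$. From $1/p-1=1/(e^\kappa-1)\le1/\kappa$ we get
$v\le1+u\le2\max\{1,u\}$. Apply Lemma~\ref{lem:lower} and maximize over $j$.
\end{proof}

\subsection{Large Values of $r$}

If service has a fixed start-up delay, as in the shifted exponential model,
the same methods give the exact leading term.

\begin{coro}[Positive start-up delay]
Fix a log-concave $X$ with $\Delta=\operatorname{ess\,inf}X>0$. Let
$r\to\infty$ with $r/n$ bounded away from $1$. Under the uniform random
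policy,
\[
\lmax\sim\frac{\ln r}{\Delta\ln\frac n{n-r}} .
\]
\end{coro}

\begin{proof}
For fixed $j$, Lemma~\ref{lem:lower} gives
$\lmax\ge(1-o(1))\ln r/(\kappa m_j)$. Also $m_j\to\Delta$ as $j\to\infty$,
which proves the lower bound.

For the upper bound, fix $0<\epsilon<1$. Let
$\theta=\Delta^{-1}\ln(r/(\epsilon q))$ and $Z(w)=\sum_ie^{-\theta w_i}$.
Since $w_i'\ge D\ge\Delta+\min_{k\in A}w_k$ for $i\in A$,
\[
Z(w')\le\sum_{i\notin A}e^{-\theta w_i}
+re^{-\theta\Delta}\sum_{i\in A}e^{-\theta w_i}.
\]
Thus $\E{Z(w')}/Z(w)\le q(1+\epsilon p)\le e^{-(1-\epsilon)\kappa}$. The
potential $-\theta^{-1}\ln Z$ has drift at least
$(1-\epsilon)\kappa/\theta$, and $\theta\sim\Delta^{-1}\ln r$. Apply
Lemma~\ref{lem:pot}(a) and let $\epsilon\to0$.
\end{proof}

It was observed in \cite{jsw} that random forking is preferable to fixed
groups at high load when $X$ is log-concave. In the setting of the
corollary, with $r=o(n)$, the gain in capacity is a factor $(1+o(1))\ln r$.

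\section{Uniform Random Forking with Log-Convex Service}

\subsection{Cost-Capacity Analysis}

For log-convex $X$, a job is expensive when some of its servers are
unavailable for a long time. We use a potential that penalizes such servers.
It has the form of the optimized certainty equivalent of Ben-Tal and
Teboulle \cite{oce}, with a penalty built from $1/\Fb$.

\begin{thm}\label{thm:convex}
For the uniform random policy, all $2\le r\le n$, every log-convex $X$ and
all arrival times,
\begin{equation}
r\E{X_{1:r}}\le\E{C}\le e\,r\,\E{X_{2:r}-X_{1:r}}. \label{eq:convex}
\end{equation}
The same bounds hold for $n/\lmax$.
\end{thm}

\begin{proof}
The lower bound is Lemma~\ref{lem:old}, and the last statement follows from
\eqref{eq:convex} and Lemma~\ref{lem:pot}(a). It remains to prove the upper
bound.

The tail $\Fb$ is positive and continuous, and satisfies
\begin{equation}
\Fb(x-u)\le\Fb(x)/\Fb(u),\qquad x\ge0,\ u\in\mathbb R. \label{eq:nwu}
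\end{equation}
For $0\le u\le x$ this follows from log-convexity, and otherwise from
monotonicity. Let $\Psi(u)=\int_0^{u^+}F(x)/\Fb(x)\,dx$, which is convex,
non-decreasing and differentiable. Define
\[
h(w)=\min_{b\in\mathbb R}\Big\{b+\frac{r-1}n\sum_i\Psi(w_i-b)\Big\}.
\]
The minimum exists because $\Psi\ge0$ and $\Psi'(u)\to\infty$ as
$u\to\infty$. The expression is jointly convex in $(w,b)$, so $h$ is a
convex potential. Since $\Psi'=1/\Fb-1$, a minimizer $b$ satisfies
\begin{equation}
\frac1n\sum_i\frac1{\Fb(w_i-b)}=\frac r{r-1}. \label{eq:foc}
\end{equation}

Maclaurin's inequality says that the average product over all $r$-subsets of
$n$ nonnegative numbers is at most the $r$th power of their mean. With
\eqref{eq:nwu} and \eqref{eq:foc}, it gives, for $x\ge0$,
\begin{align*}
\Pr(D>b+x)&\le\Fb(x)^r\,\Ex\prod_{i\in A}\frac1{\Fb(w_i-b)}\\
&\le\Big(\frac r{r-1}\Big)^r\Fb(x)^r .
\end{align*}
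Use the same $b$ to bound $h(w')$. Only $r$ terms of the sum change, and
each increases by at most $\Psi(D-b)$. Therefore
\begin{align*}
n\delta_h(w)&\le r(r-1)\int_0^\infty\frac{F(x)}{\Fb(x)}\Pr(D>b+x)\,dx\\
&\le r^2\Big(\frac r{r-1}\Big)^{r-1}\int_0^\infty F(x)\Fb(x)^{r-1}dx .
\end{align*}
Now $(r/(r-1))^{r-1}<e$, and $rF(x)\Fb(x)^{r-1}=\Pr(X_{1:r}\le x<X_{2:r})$.
Lemma~\ref{lem:pot}(b) completes the proof.
\end{proof}

The upper bound in \eqref{eq:convex} equals $er^2(m_{r-1}-m_r)$. For the
Weibull tail $\Fb(x)=e^{-\sqrt x}$ we have $m_j=2/j^2$, and so
\[
\frac2r\le\E{C}\le\frac{2e(2r-1)}{(r-1)^2}.
\]
The cost is thus of order $1/r$ and the capacity of order $nr$, whereas the
upper bound on the cost in \cite{jsw} is $2$. For small $r$ or nearly
exponential $X$, Theorem~\ref{thm:any} can give the better upper bound.

\subsection{Tightness of the Bound}

We now show that the second order statistic in \eqref{eq:convex} is needed.

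\begin{clm}\label{clm:tight}
Fix $r\ge3$, $0<\epsilon<1$ and $\nu>0$. Let $X$ have the log-convex tail
$\epsilon e^{-x}+(1-\epsilon)e^{-\nu x}$. Under the uniform random policy,
\[
\liminf_{n\to\infty}\ n/\lmax\ge(r-2)(1-\epsilon)\epsilon^{r-1}.
\]
\end{clm}

\begin{proof}
Reducing the service times reduces $M_N$. We may therefore take
$\Fb(x)=\epsilon e^{-x}$ for $x\ge0$, with an atom at zero. Use
\eqref{eq:rank} with
\[
\Phi(k)=\int_0^{k/n}\big(1-(1-\epsilon)z\big)^{1-r}dz .
\]
For a state $w$, put
\begin{align*}
B(x)&=1-(1-\epsilon)K(x)/n,\\
y(x)&=\frac\epsilon n\sum_{i:w_i\le x}\big(1-e^{-(x-w_i)}\big).
\end{align*}
Then $B\ge\epsilon$, the function $y$ increases continuously from $0$ to
$\epsilon$, and $n^{-1}\sum_i\Fb(x-w_i)=B-y$. For almost every $x$,
\begin{align*}
n\big(\Phi(K)-\Phi(K-J)\big)&=J\big(B^{1-r}+O(1/n)\big),\\
\E{J\ind{x<D}}&=ry'\big((B-y)^{r-1}+O(1/n)\big),
\end{align*}
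with constants depending only on $r$ and $\epsilon$. The first relation
holds because the integrand defining $\Phi$ is Lipschitz and $J\le r$. For
the second, sum over the servers $i$ with $w_i\le x$ and condition on
$i\in A$. The other $r-1$ members of $A$ are then within total variation
distance $r^2/n$ of independent uniform servers.

Since $\int y'\,dx=\epsilon$ and $1-y/B\ge1-y/\epsilon\ge0$, we get,
uniformly in $w$,
\begin{align*}
n\Phi(n)\delta_h(w)&\ge\int_0^\epsilon r(1-y/\epsilon)^{r-1}dy-O(1/n)\\
&=\epsilon-O(1/n).
\end{align*}
The number $\Phi(n)$ does not depend on $n$, and is at most
$\epsilon^{2-r}/((r-2)(1-\epsilon))$. Apply Lemma~\ref{lem:pot}(a).
\end{proof}

As $\nu\to\infty$ in Claim~\ref{clm:tight}, $m_j\to\epsilon^j/j$. So
$rm_r\to\epsilon^r$, while $r\E{X_{2:r}-X_{1:r}}$ tends to a limit of at
most $r^2\epsilon^{r-1}/(r-1)$. Letting $\epsilon\to0$ has two consequences.
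First, for fixed $r\ge3$, no constant multiple of $r\E{X_{1:r}}$ bounds the
cost for all $n$ and all log-convex $X$. Second, any constant replacing $e$
in \eqref{eq:convex} must be at least $(r-1)(r-2)/r^2$. A constant valid for
all $r$ is therefore at least $1$.

\subsection{Large Values of $r$}

\begin{clm}
Fix a log-convex $X$, and let $c_\infty=\lim_kkm_k$. Under the uniform
random policy, $\E{C}\to c_\infty$ as $r\to\infty$, uniformly in $n\ge r$,
the horizon and the arrival times.
\end{clm}

\begin{proof}
Lemma~\ref{lem:old} gives $\E{C}\ge c_\infty$. Fix $k$ and $0<s<1$, and use
the convex potential
\[
h(w)=\min_b\Big\{b+\frac1{(1-s)n}\sum_i(w_i-b)^+\Big\}.
\]
A minimizer $b$ has $K(b)\ge sn$. Using it for $w'$ too,
\[
(1-s)n\,\delta_h(w)\le\Ex\sum_{i\in A}\big(D-(w_i\vee b)\big)^+ .
\]
The right side is at most the expected cost of the job in state $w\vee b$.
In that state, $J(b)$ tasks start together at time $b$, and none starts
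earlier. By Lemma~\ref{lem:old}, $1/m_j\ge j/(km_k)$ for $j\ge k$. So, given
$A$, Lemma~\ref{lem:harm} bounds the expected cost by $km_k$ if $J(b)\ge k$,
and by $m_1$ in any case.

The variable $J(b)$ is hypergeometric. Its mean is at least $sr$ and its
variance is at most its mean, so $\Pr(J(b)<k)\to0$ uniformly in $n$ and $w$.
Lemma~\ref{lem:pot}(b) gives $\E{C}\le(km_k+o(1))/(1-s)$. Let $k\to\infty$
and $s\to0$.
\end{proof}

For a hyperexponential distribution with density $f$, we have
$km_k=\int_0^\infty\Fb(c/k)^k\,dc\to1/f(0)$. Hence $\lmax\sim nf(0)$ as
$r\to\infty$. However slowly $r$ grows with $n$, random forking then
asymptotically achieves the capacity of forking to all servers.

\section{Concluding Remarks}

The bounds of \cite{jsw} apply to a single job with arbitrary task start
times. By also accounting for how the queues produce those start times, we
found the best possible bounds over all policies, and further bounds for
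uniform random forking. For log-concave tails, these determine the capacity
of random forking within absolute constants.

Three questions remain open. We have not optimized the constants $1/2$ and
$6$ in Theorem~\ref{thm:concave}. The upper bound of
Theorem~\ref{thm:convex} is tight within a factor $e$ in the worst case, but
it does not determine the order of the capacity for every log-convex
distribution and every $n$. Finally, our results do not decide whether the
capacity of random forking is monotone in $r$ within either class. Such
monotonicity is conjectured for identical replicas in \cite{rb,survey}.

\end{document}
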